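# From the Iterated Bootstrap to Deep Hierarchical Dirichlet Processes: Sharp Thresholds for Rounds and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hierarchical Dirichlet process and the iterated bootstrap both pass a distribution through several layers of resampling. We determine when the first can imitate the second. Take n distinct observations and compare the k-th iterated bootstrap sample, 2 ≤ k ≤ n, with a sample of size n from an L-level hierarchical Dirichlet process based on the empirical distribution. As n → ∞, the concentrations can be chosen to make the total variation distance vanish if and only if k/√n → ∞ and (L − log\* n)/√(n/k) → ∞, where log\* is the iterated logarithm. When k = o(√n), and in particular for the double bootstrap, the two laws are asymptotically singular for every depth and every choice of concentrations, even with hyperpriors. We also show that the family partition of an entire Wright–Fisher population of size n after k generations is within O(√n/k) of Kingman's coalescent in total variation, and that the threshold √n is sharp.

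**Keywords:** iterated bootstrap; hierarchical Dirichlet process; total variation; Kingman's coalescent; Wright–Fisher model

**MSC:** 62F40; 62G09; 60G57; 60J90

## 1. Introduction

Layered resampling appears in both frequentist and Bayesian nonparametrics. The bootstrap of Efron [1] can be applied repeatedly to its own output [2]. The hierarchical Dirichlet process (HDP) of Teh et al. [3] uses one random measure as the base of the next.

Campirán García [4] recently compared the two. That paper obtains the double bootstrap as a limit of two Pólya urns, the second based on the sample produced by the first, and argues that the HDP itself has no such limit. The argument examines two regimes of a two-level process: one concentration diverging, and both diverging. It does not examine concentrations that grow with the sample size, where the tie probability can be matched exactly. Nor does it consider more levels or more bootstrap rounds.

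We therefore ask which iterated bootstraps an HDP can reproduce, and how deep it must be to do so. The answer is not monotone in the number k of rounds. One round is reproduced trivially, two rounds cannot be, and the obstruction disappears again once k is much larger than √n. The results are of three kinds.

- **Principal result (the two thresholds).** For 2 ≤ k ≤ n and the empirical base measure, approximation of the final sample in total variation is possible exactly when k ≫ √n and L − log\* n ≫ √(n/k). The approximating concentrations are explicit (Theorem 1).
- **Structural result.** Every HDP with the empirical base obeys one family of linear inequalities, at each sample size n ≥ 4. These inequalities separate all such processes from the double bootstrap (Propositions 6 and 8).
- **Coalescent result.** After k ≥ 2 generations, the family partition of a whole Wright–Fisher population approaches Kingman's coalescent in total variation exactly when k ≫ √n (Proposition 5 and Corollary 1).

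Section 2 gives an example, states the theorem, and describes both schemes backward in time. Section 3 constructs the approximating hierarchy. Section 4 proves that both conditions are necessary. Section 5 discusses earlier work and limitations.

## 2. From the Iterated Bootstrap to a Hierarchy of Arbitrary Depth

### 2.1. Motivating Example

Take five distinct observations. Two positions of a double-bootstrap sample differ with probability $(4/5)^2$. The same is true of two draws from $\mathrm{DP}(4,\hat F_5)$, so ties do not distinguish the schemes.

Let $\pi(x_1,\dots,x_5)$ be the probability that observation $i$ appears $x_i$ times for each $i$, and consider

$$12\,\pi(1,3,0,0,1)-12\,\pi(2,2,0,0,1)+\pi(1,1,1,1,1).$$

This contrast is $0$ for the single bootstrap, $-36000/5^9$ for the double bootstrap, and $+8/875$ for the Dirichlet process. A further bootstrap round favors two pairs, whereas a Dirichlet level favors a singleton and a triple. We will see that the contrast is nonnegative for every HDP. After k rounds, however, only about $n/k^2$ observations are expected to appear once, twice or three times. The evidence therefore runs out at $k\approx\sqrt n$.

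### 2.2. The Two Thresholds

#### Notation Convention

The observations $\theta_1,\dots,\theta_n$ are distinct, with empirical distribution $\hat F_n$. Let $B_{n,k}$ be the law of the sample obtained after k successive resamplings of size n with replacement. For $\alpha=(\alpha_1,\dots,\alpha_L)\in(0,\infty)^L$, let $H_{n,\alpha}$ be the law of n conditionally independent draws from $G_1$, where

$$G_{L+1}=\hat F_n,\qquad G_l\mid G_{l+1}\sim\mathrm{DP}(\alpha_l,G_{l+1}),\quad l=L,\dots,1 .$$

Level one is thus the level nearest the sample. Put

$$\Delta(n,k,L)=\inf_{\alpha\in(0,\infty)^L}d_{\rm TV}(H_{n,\alpha},B_{n,k}),\qquad T=k/n .$$

We write $\log_j$ for the j-fold natural logarithm and $\log^*n=\min\{j:\log_jn\le1\}$. Falling and rising factorials are $(x)_r$ and $x^{\overline r}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections 2 and 3.

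**Theorem 1** (Rounds and depth).

*(i) For $2\le k\le n$ and $L>\log^*n$,*

$$\Delta(n,k,L)\le C\left(\frac{\sqrt n}{k}+\frac{\sqrt{n/k}}{L-\log^*n}\right).$$

*(ii) For sequences $2\le k_n\le n$ and $L_n\ge1$, we have $\Delta(n,k_n,L_n)\to0$ if and only if*

$$\frac{k_n}{\sqrt n}\to\infty\qquad\text{and}\qquad\frac{L_n-\log^*n}{\sqrt{n/k_n}}\to\infty .$$

*(iii) If $2\le k_n=o(\sqrt n)$, then $\inf_L\Delta(n,k_n,L)\to1$. This remains true if $(L,\alpha)$ may be drawn from an arbitrary hyperprior.*

Two cases illustrate the statement. For $k\sim n^{3/4}$, the necessary and sufficient condition is $L\gg n^{1/8}$, far fewer levels than rounds. For $k=n$, it is $L-\log^*n\to\infty$.

### 2.3. The Backward Description

Trace each sample position back to the observation it copies. We call the traced paths *lineages*. A *step* merges the current lineages according to an exchangeable random partition. We use four steps.

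- $\mathsf E$ places the lineages independently and uniformly in n boxes and merges those sharing a box. Its *length* is $h=1/n$.
- $\mathsf D_\alpha$ merges them by the Chinese restaurant process with concentration α. Its length is $h=1/\alpha$.
- $\mathsf M_r$ merges r uniformly chosen lineages.
- $\mathsf K_s$ runs Kingman's coalescent, in which each pair merges at rate one, for time s.

Products are read from left to right. The norm $\|\cdot\|_a$ is total variation on partitions of a initial lineages.

The tie partition of $B_{n,k}$ has law $\mathsf E^k$. By the franchise representation [3], that of $H_{n,\alpha}$ has law $\mathsf D_{\alpha_1}\cdots\mathsf D_{\alpha_L}\mathsf E$. In both cases the blocks receive distinct, uniformly chosen observations. The distance between the samples therefore equals the distance between the partitions.

In a step $\mathsf E$ or $\mathsf D_\alpha$, insert the lineages one at a time. Lineage $i+1$ joins an earlier one with conditional probability at most $ih$, and with unconditional probability at least $ih/(1+ih)$. For $\mathsf D_\alpha$ these events are independent and the latter bound is exact.

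We use the following facts from Kingman [5]. The number $A_s$ of blocks is a death process with rates $\binom j2$, independent of the jump chain $\mathsf M_2,\mathsf M_2^2,\dots$. Given b blocks, their sizes in random order form a uniform composition into b positive parts. Started from infinitely many lineages, the coalescent has finitely many blocks at time $s>0$. Given their number, their frequencies are uniform on the simplex, and independent sampling from these frequencies gives $\mathsf K_s$. Let $q_s(j)$ be the law of $A_s$ when $A_0=j$.

We also use the negative association of multinomial vectors and of uniform compositions [6]. For such a vector, nonnegative functions $f_i$ that are all increasing, or all decreasing, satisfy $\mathbb E\prod f_i(X_i)\le\prod\mathbb Ef_i(X_i)$.

**Proposition 1** (Coalescent estimates). *For $A_0=j\ge2$ and $0<s\le t$:*

*(i) $\mathbb E(A_s-1)\le 2/s$ and $\mathbb E\dfrac{A_s-1}{j-A_s+1}\le\dfrac4{js}$;*

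*(ii) $d_{\rm TV}(q_s(j),q_s(j-1))\le Cj^{-3/2}/s$;*

*(iii) $\|\mathsf K_s-\mathsf K_t\|_j\le C(t-s)s^{-3/2}$.*

**Proof.** (i) The generator sends $b-1$ to at most $-(b-1)^2/2$. It sends $\beta(b)=(b-1)/(j-b+1)$ to

$$-\binom b2\frac{j}{(j-b+1)(j-b+2)}\le-\frac j4\beta(b)^2 .$$

Apply Jensen's inequality and integrate the two differential inequalities.

(ii) Multiply all death rates by λ. The score of the path on $[0,s]$ at $\lambda=1$ is the compensated number of jumps, whose variance is at most $j-1$. Hence $s\|\partial_sq_s(j)\|_1\le\sqrt{j-1}$. Now use the backward equation $\partial_sq_s(j)=\binom j2\{q_s(j-1)-q_s(j)\}$.

(iii) Conditioning at time $s/2$ gives $\|\partial_sq_s(j)\|_1\le(2/s)\,\mathbb E\sqrt{A_{s/2}-1}\le4s^{-3/2}$. Given the number of blocks, the law of the partition does not depend on time. □

**Proposition 2** (Number of lineages). *Apply steps of type $\mathsf E$ or $\mathsf D_\alpha$ with lengths $h_1,h_2,\dots$. Let $Y_l+1$ be the number of lineages after l steps, and $y_l=(\mathbb EY_l^2)^{1/2}$.*

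*(i) Let $\kappa\ge8$, $\tau_0>0$ and $\tau_l=\tau_{l-1}+h_l$. If $y_0\le\kappa/\tau_0$ and $h_l\le\tau_{l-1}/8$ for all l, then $y_l\le\kappa/\tau_l$. In particular, $y_t\le8n/(t+8)$ for $\mathsf E^t$ applied to at most n lineages.*

*(ii) If step l is $\mathsf D_\alpha$, then $y_l\le\alpha\log(1+y_{l-1}/\alpha)+1/2$.*

**Proof.** (i) Write $Y,Y'$ for the values before and after a step, and $y,y'$ for their norms. Then

$$\mathbb E[Y^2-Y'^2\mid Y]\ge Y\,\mathbb E[Y-Y'\mid Y]\ge\frac{hY^3}{2(1+hY)} .$$

The last expression is convex in $Y^2$. Jensen's inequality and $(1-x)^{-1/2}\ge1+x/2$ give $1/y'\ge1/y+h/\{4(1+hy)\}$. The right side decreases in y, and $4(1+\kappa/8)\le\kappa$, so induction applies. For the last assertion take $\kappa=8$ and $\tau_0=8/n$.

(ii) Given Y, the variable $Y'$ is a sum of independent indicators with mean at most $\varphi(Y)=\alpha\log(1+Y/\alpha)$. Thus $\mathbb E[Y'^2\mid Y]\le(\varphi(Y)+1/2)^2$. Use Minkowski's inequality and the concavity of $v\mapsto\varphi(\sqrt v)^2$. □

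## 3. The Approximating Hierarchy

Both schemes will be compared with Kingman's coalescent. A single step may be far from a coalescent step of the same length, but later mergers smooth out the difference. We first quantify this effect.

### 3.1. Replacing One Step

Let $\mathsf Q$ be $\mathsf E$ or $\mathsf D_\alpha$, acting on a lineages, with $2\le a$ and with $a\le n$ in the case of $\mathsf E$. Let $\Gamma_j$ be its law conditioned on leaving j blocks. Fix $c_0=2^{-12}$.

**Proposition 3** (Smoothing of block sizes). *Let $0\le d\le1+c_0a$, $a'=a-d$, $1\le b\le a'$, and $\beta=(b-1)/(a'-b+1)$. Then*

$$\|\Gamma_{a'}\mathsf M_2^{a'-b}-\mathsf M_2^{a-b}\|_a\le C\,\frac{d(d-1)}a\,\min\Big\{1,\frac\beta{\sqrt a}\Big\}.$$

**Proof.** The left side vanishes if $d\le1$ or $b=1$, so exclude these cases. Put $\delta=(d-1)/a\le c_0$, and note that $a'\ge a/2$.

*Step 1 (decompose into single mergers).* Under $\Gamma_j$, the block sizes $(m_i)$ in random order have probability $\prod w_{m_i}/\Omega_j$, where $\Omega_j=[z^a]w(z)^j$. Here $w(z)=\sum w_mz^m$ equals $e^z-1$ for $\mathsf E$ and $-\log(1-z)$ for $\mathsf D_\alpha$. In both cases

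$$zw'-w=\sum_{r\ge2}\kappa_rw^r,\qquad|\kappa_r|\le\tfrac12,$$

with $\kappa_r=(-1)^r/\{r(r-1)\}$ and $\kappa_r=1/r!$ respectively. Thus $(m-1)w_m=\sum_r\kappa_r[z^m]w^r$. Apply this to each block in turn and add. For $j<a$ we obtain the finite signed decomposition

$$\Gamma_j=\sum_{r\ge2}\lambda_r\,\Gamma_{j+r-1}\mathsf M_r,\qquad\lambda_r=\frac{\kappa_r\,j\,\Omega_{j+r-1}}{(a-j)\Omega_j},\qquad\sum_r\lambda_r=1.\tag{1}$$

*Step 2 (bound the coefficients).* Let $a'\le j<a$, $p=a-j$ and $v=w/z$. Coefficientwise $v'\ge v/2$, so

$$p\,\Omega_j=j[z^{p-1}]v'v^{j-1}\ge\tfrac j2[z^{p-1}]v^j .$$

In a composition of a into $j+1$ parts, at most $p-1\le j/2$ parts exceed one. By symmetry, compositions ending in a one carry at least half of the total weight. Hence $\Omega_{j+1}\le2[z^{p-1}]v^j\le4p\,\Omega_j/j$. Multiplying these ratios gives $|\lambda_r|\le2(8\delta)^{r-2}$.

*Step 3 (the effect of one multiple merger).* For $r\ge3$, put $J=j+r-1$ and

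$$\varepsilon_r(j)=\|\mathsf M_r\mathsf M_2^{j-b}-\mathsf M_2^{J-b}\|_J .$$

The second law gives a uniform composition $(m_i)$ of J into b parts. Relative to it, the first has density $\phi/\mathbb E\phi$, where $\phi=\sum_i(m_i-r+1)_+$. With $\rho=1-(b-1)/a'$,

$$\mathbb E\phi=j\prod_{i=1}^{r-1}\frac{j-b+i}{j-1+i}\ge j\rho^{r-1}.$$

Negative association gives two variance bounds:

$$\operatorname{Var}\phi\le\frac{r^3b(b-1)}{J-1},\qquad\operatorname{Var}\phi\le\frac{2j}b\,\mathbb E\phi .$$

For the first, φ differs by a constant from $\sum_i(r-1-m_i)_+$, and each value of $m_1$ has probability at most $(b-1)/(J-1)$. For the second, given $m_1\ge r$, the variable $m_1-r+1$ is the first part of a uniform composition of j. It has mean $j/b$ and second moment at most $2j^2/b^2$.

Now $\varepsilon_r(j)\le\sqrt{\operatorname{Var}\phi}/\mathbb E\phi$ and $\beta=(1-\rho)/\rho$. Use the first variance bound when $\rho\ge1/2$ and the second otherwise. In both cases

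$$\varepsilon_r(j)\le C\beta a^{-1/2}(4/\sqrt\rho)^{r-3}.\tag{2}$$

*Step 4 (combine).* Let $\nu_j=\Gamma_j\mathsf M_2^{j-b}$ and $x=\max_{a'\le j<a}\|\nu_j-\nu_{j+1}\|_a$. In (1), the term $r=2$ contributes nothing to $\nu_j-\nu_{j+1}$. Therefore

$$\|\nu_j-\nu_{j+1}\|_a\le\sum_{r\ge3}|\lambda_r|\{\varepsilon_r(j)+(r-2)x\}.$$

Since $\sum(r-2)|\lambda_r|\le1/2$, the distance to be bounded satisfies

$$\|\nu_{a'}-\nu_a\|_a\le d\,x\le4d\max_j\sum_{r\ge3}(8\delta)^{r-2}\varepsilon_r(j).$$

Using $\varepsilon_r\le1$ gives $Cd\delta$. If $\rho\ge\delta$, then $32\delta/\sqrt\rho\le1/2$, and (2) gives $Cd\delta\beta/\sqrt a$. If $\rho<\delta$, then $\beta\ge1/(2\delta)$, and the same bound follows from $\min\{1,Cd\delta\}\le Cd/\sqrt a$. □

**Proposition 4** (One-step replacement). *Let $\mathsf Q$ be $\mathsf E$ with $a\le n$, or $\mathsf D_\alpha$ with α a positive integer. If h is its length, then for all $a\ge1$ and $s\ge0$,*

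$$\|\mathsf Q\mathsf K_s-\mathsf K_{s+h}\|_a\le C\,\frac{\sqrt h}{s+h}\,\min\{1,(a-1)h\}^{3/2}.$$

**Proof.** Assume $a\ge2$.

*Step 1 (few lineages: $ah\le c_0/e$).* Let D and $D'$ be the numbers of lineages lost under $\mathsf Q$ and $\mathsf K_h$, and put $\Lambda=h\binom a2$.

The variable D is dominated by a sum of independent Bernoulli$(ih)$ variables, $i<a$, and the means differ by at most $\sum i^2h^2$. That sum is within $\sum i^2h^2$ of Poisson(Λ) in Wasserstein distance. The variable $D'$ is dominated by Poisson(Λ). Its mean is at least $\Lambda-ah\Lambda$, because $\binom{a-x}2\ge\binom a2-ax$. Hence some coupling satisfies $\mathbb E|D-D'|\le Ca^3h^2$.

Both variables have m-th factorial moment at most $\Lambda^m$. Taking $m=\lfloor c_0a\rfloor+2$, each exceeds $1+c_0a$ with probability at most

$$\frac{\Lambda^m}{m!}\le\Big(\frac{eah}{2c_0}\Big)^m\le Ca^2h^22^{-m}\le Ch^2 .$$

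These exceptional events contribute at most $Ch^2\min\{1,1/s\}$ to the distance. Indeed, by Proposition 1(i), $\mathsf K_s$ leaves more than one block with probability at most $2/s$.

Outside these events, first replace $\Gamma_{a-D}$ by $\mathsf M_2^{D}$, using Propositions 3 and 1(i). Then replace D by $D'$, using Proposition 1(ii). Altogether,

$$\|\mathsf Q\mathsf K_s-\mathsf K_{s+h}\|_a\le Ca^3h^2\min\{1,a^{-3/2}/s\}.$$

This proves the claim for $s\ge h$. For $s<h$, use $\min\{1,Ca^3h^2\}\le Ca^{3/2}h$.

*Step 2 (many lineages: reduction).* Suppose $ah>c_0/e$. We need the bound $C\sqrt h/(s+h)$, so we may assume $s>h$. By Proposition 1(iii), it suffices to prove $\|\mathsf Q\mathsf K_s-\mathsf K_s\|_a\le C\sqrt h/s$.

Put $N=1/h$ and condition on the number b of blocks of the infinite coalescent at time s. Their frequency vector x is uniform on the simplex. The partition $\mathsf K_s$ arises by sampling from x. The partition $\mathsf Q\mathsf K_s$ arises by sampling from a Dirichlet$(Nx)$ vector, or from $X/N$ with X multinomial$(N,x)$.

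For $b=1$ the laws agree. Since $\mathbb E(b-1)\le2/s$, it suffices to bound the conditional distance by $Cb/\sqrt N$ when $2\le b\le\sqrt N/2$.

*Step 3 (round the frequencies).* Represent $Nx$ by the gaps between $b-1$ uniform points of $[0,N]$, and round each point to the nearest integer. Except with probability $b^2/N$, the rounded points are distinct and interior. Conditionally on this event,

$$Nx_i=Z_i+\eta_i,\qquad\eta_i=\xi_i-\xi_{i-1},\qquad\xi_0=\xi_b=0 .$$

Here Z is a uniform composition of N, and $\xi_1,\dots,\xi_{b-1}$ are independent uniform variables on $[-\frac12,\frac12]$, independent of Z. The quantity $v=\sum Z_i^{-2}$ has mean at most $Cb^2/N$.

Fix Z with $v\le1/9$, so that every $Z_i\ge3$, and let $\eta'$ be an independent copy of η. The χ² divergence of the η-mixture of Dirichlet$(Z+\eta)$ from Dirichlet$(Z)$ satisfies

$$1+\chi^2=\mathbb E\prod_i\frac{\Gamma(Z_i+\eta_i+\eta_i')\Gamma(Z_i)}{\Gamma(Z_i+\eta_i)\Gamma(Z_i+\eta_i')}\le e^{Cv}\,\mathbb E\exp\sum_i\frac{\eta_i\eta_i'}{Z_i},$$

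because $(\log\Gamma)''(z)=1/z+O(z^{-2})$ for $z\ge1$. For N draws from $(Z+\eta)/N$, compared with N draws from $Z/N$,

$$1+\chi^2=\mathbb E\Big(1+\frac1N\sum_i\frac{\eta_i\eta_i'}{Z_i}\Big)^N\le\mathbb E\exp\sum_i\frac{\eta_i\eta_i'}{Z_i}.$$

Given $\eta'$, the exponent is linear in the $\xi_i$. Hoeffding's lemma bounds the last expectation by $e^{v/2}$. Both total variation distances are therefore at most $C\sqrt v$, which holds trivially for $v>1/9$. Their averages are at most $Cb/\sqrt N$.

*Step 4 (identify the rounded laws).* A Dirichlet$(Z)$ vector is exactly uniform on the simplex. It is the gap vector of a random selection of $b-1$ among $N-1$ independent uniform points. This settles $\mathsf D_\alpha$.

For $\mathsf E$, the vector X is uniform over nonnegative integer vectors with sum N. It has a zero coordinate with probability at most $b^2/N$, and otherwise has the law of Z. Since $a\le N$, Step 3 applies to the sample. □

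For successive steps with lengths $h_l$, put $s_l=\sum_{i\ge l}h_i$. Replace the steps by coalescent steps one at a time, starting from the last. Proposition 4 gives

$$\|\mathsf Q_1\cdots\mathsf Q_m-\mathsf K_{s_1}\|_n\le C\sum_{l=1}^m\frac{\sqrt{h_l}}{s_l}\min\{1,h_ly_{l-1}\}^{3/2}.\tag{3}$$

**Proposition 5** (The iterated bootstrap and the coalescent). *For all $n,k\ge1$, $\ \|\mathsf E^k-\mathsf K_{k/n}\|_n\le C\sqrt n/k$.*

**Proof.** By (3) and Proposition 2(i), the distance is at most $C\sqrt n\sum_{t=1}^kt^{-3/2}/(k-t+1)\le C\sqrt n/k$. □

### 3.2. Specification of the Concentrations

The hierarchy has two parts. The levels nearest the sample have very large concentrations and only reduce the number of lineages. The remaining levels discretize coalescent time, with short steps at both ends.

Put $\ell=\log^*n$, $M=L-\ell$, $w_l=l^2(M+1-l)$ and $\Sigma=\sum_{l\le M}w_l\asymp M^4$. Choose

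$$\alpha_l=2^{\ell-l}\lceil M^3/T\rceil\quad(1\le l\le\ell),\qquad\alpha_{\ell+l}=\lceil\Sigma/(Tw_l)\rceil\quad(1\le l\le M).$$

**Proof of Theorem 1(i).**

*Step 1 (the first ℓ levels).* Put $\alpha_0=2\alpha_1$ and $\rho_l=y_l/\alpha_l$. Then $\rho_0\le n$, and Proposition 2(ii) gives $\rho_l\le\log(1+2\rho_{l-1})+1/2$. By induction, $\rho_l\le4\max\{1,\log_ln\}$. Hence $y_\ell\le8M^3/T$.

Since $T\le1$, the other M levels have total length at least $T/2$. The first ℓ terms of (3) therefore sum to at most $CT^{-1}\sum_{l\le\ell}\alpha_l^{-1/2}\le CT^{-1/2}M^{-3/2}$.

*Step 2 (the other M levels).* We have $h_{\ell+l}\asymp Tl^2(M+1-l)/M^4$. Summation gives

$$\sum_{i\le l}h_{\ell+i}\ge\frac{cTl^3}{M^3},\qquad s_{\ell+l}\ge\frac{cT(M+1-l)^2}{M^2}.$$

Apply Proposition 2(i) after level ℓ, with $\tau_0=C_0T/M^3$ and $\kappa=8C_0$. Its hypotheses hold for a large absolute constant $C_0$, so $y_{\ell+l-1}\le CM^3/(Tl^3)$. These levels contribute at most

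$$C\sum_{l\le M}\frac{h_{\ell+l}^2\,y_{\ell+l-1}^{3/2}}{s_{\ell+l}}\le CT^{-1/2}M^{-3/2}\sum_{l\le M}l^{-1/2}\le\frac{C}{M\sqrt T}.$$

The final step $\mathsf E$ contributes at most $Cn^{-1}T^{-3/2}\le C\sqrt n/k$.

*Step 3 (match the total length).* Rounding up the concentration changes the length $Tw_l/\Sigma$ by at most its square. Thus $|s_1-T|\le C(T/M^3+T^2/M+1/n)$ and $s_1\ge T/2$. Proposition 1(iii) bounds $\|\mathsf K_{s_1}-\mathsf K_T\|_n$ by $C(T^{-1/2}/M+\sqrt n/k)$. Proposition 5 completes the proof. □

## 4. Why Both Conditions Are Needed

We now work forward in time. Both schemes are chains of probability vectors on the n observations, starting from the uniform vector. A Dirichlet transition takes V to $W\sim\text{Dirichlet}(\alpha V)$. A bootstrap transition takes V to $W=X/n$, with X multinomial$(n,V)$.

Iterating negative association shows that the product inequality of Section 2.3 holds for the counts after any number of bootstrap transitions. Here we use that the conditional mean of a monotone function of $X_i$ is a monotone function of $V_i$.

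### 4.1. An Inequality Obeyed by Every Hierarchy

Let π be the probability function of the count vector of the final sample, and put $S(x,y)=xy(x^2-3xy+y^2)$.

**Proposition 6** (Singleton–triple inequality). *Let $n\ge4$. For every $H_{n,\alpha}$, every mixture of such laws, and every $\mathbf x=(x_5,\dots,x_n)$ of nonnegative integers with sum $n-4$,*

$$12\,\pi(1,3,0,0,\mathbf x)-12\,\pi(2,2,0,0,\mathbf x)+\pi(1,1,1,1,\mathbf x)\ge0.\tag{4}$$

**Proof.** Let $\tilde S(W)=S(W_1,W_2)+W_1W_2W_3W_4$. By symmetry, the left side is a positive multiple of $\mathbb E[\tilde S(W)W^{\mathbf x}]$, where W is the weight vector of $G_1$. The key identity is

$$x^{\overline3}y-3x^{\overline2}y^{\overline2}+xy^{\overline3}=S(x,y)+xy.\tag{5}$$

For a Dirichlet transition and any monomial $W^{\mathbf x}$ in the last $n-4$ coordinates, it gives

$$\mathbb E[\tilde S(W)W^{\mathbf x}\mid V]=\frac{\alpha^4\tilde S(V)+\alpha^2V_1V_2}{\alpha^{\overline{4+|\mathbf x|}}}\prod_{i\ge5}(\alpha V_i)^{\overline{x_i}}.$$

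The product is a polynomial with nonnegative coefficients, and $\tilde S$ vanishes at the uniform vector. Induction over the levels gives $\mathbb E[\tilde S(W)W^{\mathbf x}]\ge0$ for every monomial. Mixtures follow by linearity. □

### 4.2. Too Few Rounds

Let $N_j$ be the number of observations appearing exactly j times. Let $f_t$ be the t-th iterate of $f(z)=e^{z-1}$, and put $p_j=[z^j]f_k(z)$ and $\mu_j=np_j$.

**Proposition 7** (Small bootstrap counts). *Let $2\le k=O(\sqrt n)$.*

*(i) We have $p_0\ge1/e$, $\ p_1,p_2,p_3\asymp k^{-2}$, and*

$$12p_0^2(p_1p_3-p_2^2)+p_1^4\le-p_0^2p_1^2.\tag{6}$$

*(ii) Under $B_{n,k}$, $N_0/\mu_0\to1$ in probability. For fixed $m_1,m_2,m_3$,*

$$\mathbb E\prod_{j=1}^3(N_j)_{m_j}\sim\prod_{j=1}^3\mu_j^{m_j}.$$

**Proof.** *Step 1 (the coefficients).* The numbers $u_t=1-f_t(0)$ satisfy $u_0=1$ and $u_{t+1}=1-e^{-u_t}$. Thus $1/u_{t+1}=1/u_t+1/2+O(u_t)$, and $u_t=2/t+O(t^{-2}\log t)$. It follows that

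$$g_t:=f_t'(0)=\exp\Big(-\sum_{i<t}u_i\Big)\asymp(t+1)^{-2}.$$

The Schwarzian derivative $f'''/f'-\frac32(f''/f')^2$ of f is $-1/2$. With $\sigma=\sum_{t<k}g_t$, the chain rule gives

$$p_1=g_k=p_0g_{k-1},\qquad2p_2=\sigma p_1,\qquad12p_3=\Big(3\sigma^2-\sum_{t<k}g_t^2\Big)p_1 .$$

These imply the stated orders. The left side of (6) equals $-p_0^2p_1^2\sum_{t\le k-2}g_t^2$, and $g_0=1$.

*Step 2 (the other lineages).* Fix $q\ge0$, and let $A_t$ be the number of lineages left from $n-q$ positions after t rounds. It is distributed as a sum of occupancy indicators obeying the product inequality. With Proposition 2(i), for $t\le k$ and $|\lambda|\le1$,

$$\operatorname{Var}A_t\le\mathbb EA_t\le\frac{Cn}{t+1},\qquad\mathbb Ee^{\lambda(A_t-\mathbb EA_t)}\le e^{\lambda^2n}.$$

Since $\mathbb E[A_{t+1}\mid A_t]=n\{1-(1-1/n)^{A_t}\}$, the means $x_t=\mathbb EA_t/n$ satisfy $x_{t+1}=1-e^{-x_t}+O(x_t/n)$. Hence $|x_t-u_t|\le C\log(t+2)/n$. Taking $q=0$ proves the assertion about $N_0$.

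Put $\zeta=\sum_{t=1}^k(|A_t/n-u_t|+q/n)$. Then $\mathbb E\zeta\le C\sqrt{k/n}+Ck\log(k+2)/n\to0$. For fixed $\lambda>0$, Jensen's inequality over t gives $\mathbb Ee^{\lambda\zeta}\le2\exp\{\lambda^2k^2/n+o(1)\}$, which is bounded. By uniform integrability, $\mathbb Ee^{\lambda\zeta}\to1$ for every fixed λ.

*Step 3 (prescribed families).* Fix disjoint sets of positions of sizes $i_1,\dots,i_r\ge1$, with total q. A *history* is a nested sequence of partitions leading in k steps from the q singletons to these r sets. Let $c_t$ be its number of blocks at time t.

Condition on the genealogy of the other positions. The probability of following a given history without meeting any other lineage is $\prod_{t=1}^k(n-A_t)_{c_t}/n^{c_{t-1}}$. There are $(n)_q/\prod i_j!$ choices of the sets, and they receive $\theta_1,\dots,\theta_r$ with probability $1/(n)_r$. Thus the counts $X_i$ satisfy

$$\mathbb P(X_1=i_1,\dots,X_r=i_r)\sim\frac1{\prod i_j!}\sum_{\rm histories}\mathbb E\prod_{t=1}^k\frac{(n-A_t)_{c_t}}{n^{c_t}}.$$

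Since $1-u_t\ge1/e$ for $t\ge1$, each product equals $\prod_t(1-u_t)^{c_t}$ up to a relative error of at most $e^{eq\zeta}-1$. This bound is uniform over histories. By the Faà di Bruno formula,

$$\sum_{\rm histories}\prod_t(1-u_t)^{c_t}=\prod_jf_k^{(i_j)}(0).$$

The probability is therefore asymptotic to $\prod_jp_{i_j}$, which gives the factorial moments. □

**Proposition 8** (Separation). *Let $\mathcal C_n$ be the class of laws satisfying (4) and invariant under permutations of the observations and of the positions. If $2\le k=O(\sqrt n)$, then*

$$\liminf_n\ \inf_{P\in\mathcal C_n}d_{\rm TV}(P,B_{n,k})>0 .$$

*If $2\le k=o(\sqrt n)$, the infimum tends to one.*

**Proof.** Write $N=(N_0,N_1,N_2,N_3)$. Multiply (4) by a nonnegative function ψ of the corresponding counts of $\mathbf x$, and sum over $\mathbf x$. Symmetry gives $\mathbb E_PF_\psi\ge0$ for $P\in\mathcal C_n$, where

$$\begin{aligned}F_\psi={}&12(N_0)_2N_1N_3\,\psi(N-(2,1,0,1))\\&-12(N_0)_2(N_2)_2\,\psi(N-(2,0,2,0))+(N_1)_4\,\psi(N-(0,4,0,0)).\end{aligned}$$

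By passing to subsequences, it suffices to treat two cases.

*Case 1 ($n/k^2\to\infty$).* Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, supported in $[-1,1]$, with $\chi(0)=1$. Take $\psi(N)=\prod_{j=0}^3\chi((N_j/\mu_j-1)/\eta)$ for a small fixed $\eta>0$.

Every $\mu_j$ diverges, so the shifts change ψ by $o(1)$ uniformly. By Proposition 7(i), uniformly in N,

$$F_\psi/(\mu_0^2\mu_1^2)\le-\tfrac12\psi(N)+o(1).$$

Thus $\mathbb E_P\psi\to0$ uniformly over $\mathcal C_n$. Under the bootstrap, Proposition 7(ii) gives $N_j/\mu_j\to1$ in probability, so $\mathbb E\psi\to1$.

*Case 2 ($n/k^2$ has a finite positive limit).* We may assume $\mu_j\to\lambda_j\in(0,\infty)$ for $j=1,2,3$. By (6), $\lambda_1\lambda_3<\lambda_2^2$. Under the bootstrap, $N_0/n\to1$, and $(N_1,N_2,N_3)$ converges to independent Poisson variables with these means.

Take $\psi=\mathbf 1\{N_1=N_2=N_3=0\}$. Then $F_\psi/n^2$ is uniformly bounded, and its bootstrap mean tends to

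$$12e^{-\lambda_1-\lambda_2-\lambda_3}(\lambda_1\lambda_3-\lambda_2^2)<0 .$$

Its mean under every $P\in\mathcal C_n$ is nonnegative. □

Propositions 6 and 8 prove Theorem 1(iii) and the necessity of the first condition in Theorem 1(ii).

**Corollary 1** (Wright–Fisher threshold). *For $k=k_n\ge2$, $\ \|\mathsf E^k-\mathsf K_{k/n}\|_n\to0$ if and only if $k/\sqrt n\to\infty$.*

**Proof.** Sufficiency is Proposition 5. For necessity, give the blocks of the coalescent distinct, uniformly chosen observations. The probability of a count vector then depends only on its number of nonzero entries. Hence (4) holds, and Proposition 8 applies. □

### 4.3. Too Few Levels

**Proposition 9** (Necessary depth). *Suppose $k\le n$, $k/\sqrt n\to\infty$, and $d_{\rm TV}(H_{n,\alpha},B_{n,k})\to0$ for some sequence of depths L and concentrations α. Then $(L-\log^*n)\sqrt T\to\infty$.*

**Proof.** Suppose instead that $(L-\log^*n)\sqrt T$ is bounded above along a subsequence. Put $h_l=1/\alpha_l$.

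If two laws are at distance $\varepsilon\le1/2$, every statistic U satisfies

$$|\mathbb E_1U-\mathbb E_2U|\le2\sqrt\varepsilon\,(\operatorname{sd}_1U+\operatorname{sd}_2U).\tag{7}$$

To see this, condition on agreement in a maximal coupling and apply the Cauchy–Schwarz inequality.

*Step 1 (moments).* Let W be the empirical weight vector of the final sample, and $P_r=\sum_iW_i^r$. Let τ be $1/n$ plus the total length of the steps. Thus $\tau_B=(k+1)/n$ and $\tau_H=2/n+\sum h_l$.

Stirling numbers of both kinds are bounded by the Lah numbers. Either transition therefore satisfies

$$\mathbb E[W_i^r\mid V]\le\sum_{j=1}^r\binom{r-1}{j-1}\frac{r!}{j!}h^{r-j}V_i^j .$$

Induction gives $\mathbb EP_r\le r!\,\tau^{r-1}$.

Also, $\mathbb E\prod W_i^{r_i}\le\prod\mathbb EW_i^{r_i}$. For one transition this follows from negative association or from $\alpha^{\overline{r+r'}}\ge\alpha^{\overline r}\alpha^{\overline{r'}}$. It propagates because conditional moments are polynomials with nonnegative coefficients. Consequently $\operatorname{Var}P_r\le\mathbb EP_{2r}$. For bounded τ, grouping equal indices gives $\mathbb EP_2^4\le(\mathbb EP_2)^4+C\tau^5$, so $\operatorname{Var}(P_2^2)\le C\tau^5$.

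*Step 2 (the total length).* The means of $P_2$ under the two laws satisfy

$$1-e_B=(1-1/n)^{k+1},\qquad1-e_H=(1-1/n)^2\prod_l(1+h_l)^{-1}.$$

In either case the mean $e_\bullet$ satisfies $\tau\le e_\bullet/(1-e_\bullet)$. Hence $\operatorname{sd}P_2\le C\min\{1,\tau^{3/2}\}\le Ce_\bullet$, and (7) gives $e_H/e_B\to1$. Since $e_B\le\min\{2T,7/8\}$, we obtain $\tau_H\le CT$.

*Step 3 (the squared lengths).* Consider

$$U=\sum_{i\ne j}S(W_i,W_j)=2P_3-3P_2^2+P_4 .$$

By Steps 1 and 2, its standard deviation is $O(T^{5/2})$ under both laws. Identity (5), and expansion in falling factorials, give for the two transitions

$$\mathbb E[U(W)\mid V]=\frac{\alpha^4U(V)+\alpha^2(1-P_2(V))}{\alpha^{\overline4}},\qquad\mathbb E[U(W)\mid V]=\frac{(n)_4U(V)-(n)_2(1-P_2(V))}{n^4}.$$

Initially $-n^{-2}\le U\le0$, so $\mathbb E_BU\le0$. In the hierarchy, $\sum h_l$ is bounded and $\mathbb E(1-P_2)\ge1-e_H\ge c$ at every level. Thus $\mathbb E_HU\ge c\sum h_l^2-2n^{-2}$. Since $n^{-2}=o(T^{5/2})$, inequality (7) yields

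$$\sum_lh_l^2=o(T^{5/2}).\tag{8}$$

*Step 4 (too many lineages survive).* By (8), we can choose integers M with $M\sqrt T\to\infty$ and $M\sum h_l^2=o(T^2)$. Put $j=\max\{L-M,0\}$.

If $j>0$, then eventually $j\le\log^*n-M/2$, so $\log_jn\ge2^{M/2-1}$. If $j=0$, then $T\log_jn=k$. In either case $T\log_jn\to\infty$.

By (8), eventually every $\alpha_l\ge1$. A level receiving at least $x/2$ lineages returns a sum of independent indicators with mean at least $\log(x/2)$. For large x, Chebyshev's inequality shows that it returns fewer than $\frac12\log x$ with probability at most $C/\log x$. Thus at least $\frac12\log_jn$ lineages survive the first j levels, except with probability

$$C\sum_{i=1}^j\frac1{\log_in}\le\frac{2C}{\log_jn}\to0 .$$

Select $a=\lceil40/T\rceil$ survivors. The remaining steps have total length at most $(M\sum h_l^2)^{1/2}+1/n=o(T)$. They remove $o(Ta^2)=o(a)$ of the selected lineages in expectation. The HDP sample therefore has at least $20/T$ distinct values with probability tending to one.

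By Proposition 2(i), the bootstrap sample has at most $9/T$ distinct values in expectation. It has at least $20/T$ with probability at most $9/20$. This contradicts convergence in total variation. □

Proposition 9 proves the necessity of the second condition in Theorem 1(ii). Sufficiency follows from part (i), so the theorem is proved.

## 5. Discussion and Related Work

### 5.1. Related Work

The comparison studied here originates with Campirán García [4]. Theorem 1(iii) extends that paper's negative claim about the HDP to all concentrations and depths, and strengthens it to asymptotic singularity. Parts (i) and (ii) identify the number of rounds at which the obstruction ends. Feng and Paguyo [7] study large-concentration fluctuations of the HDP, and Camerlenghi et al. [8] develop its partition theory. Neither concerns bootstrap iteration.

Iterated resampling is the neutral Wright–Fisher chain. Möhle [9] gives total variation bounds for the coalescent approximation of samples. Melfi and Viswanath [10] show that samples of size $n^{1/3-\epsilon}$ undergo, with high probability, at most one binary merger per generation. Bhaskar et al. [11] and Melfi and Viswanath [12] examine the distortions in larger samples, and the latter trace part of them to the difference between Poisson and geometric offspring numbers. Proposition 5 concerns the whole population, where multiple mergers are abundant, and bounds their effect on the partition at one later time. We know of no earlier statement of the threshold in Corollary 1.

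Several ingredients have precedents. Alsmeyer et al. [13] showed that repeated selection of records takes about $\log^*n$ rounds. Their procedure has the same lineage counts as repeated use of $\mathsf D_1$, and Step 4 of Proposition 9 uses an elementary form of this phenomenon. Decomposition (1) is in the spirit of the Gibbs and Ewens fragmentations of [14,15]. Inequality (3) is Lindeberg's replacement method, and the χ² calculation in Proposition 4 is the standard second-moment method for mixtures [16]. Inequality (4) is a finite-sample analogue of the classical fact that operator monotone functions, such as $\log(1+x)$, have nonnegative Schwarzian derivative [17].

### 5.2. Interpretation

Dirichlet levels and bootstrap rounds depart from Kingman's coalescent in opposite directions. No tuning makes one departure imitate the other, so the schemes agree only when both departures are undetectable.

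Each scale in Theorem 1 has its own source. The bootstrap's departure is visible in about $n/k^2$ small families. The hierarchy's departure has relative size at least of order $1/L$, and it is measured against about $n/k$ families. The additive term $\log^*n$ appears because one Dirichlet level reduces a very large number of lineages only logarithmically.

### 5.3. Limitations and Future Work

Theorem 1 concerns the final sample, the empirical base measure, and $k\le n$. It makes no claim about the coverage of intervals, and particular statistics may agree long before the full laws do. The positive result requires far more rounds than are used for calibration in practice. Hyperpriors are covered by the lower bound on rounds, but not by the lower bound on depth.

The thresholds are sharp, but we have not shown that the rate in Theorem 1(i) is optimal. The limiting distance inside either critical window also remains open.
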